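\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled]{algorithm2e}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bR{\mathbb{R}}
\def\cE{\mathcal{E}}
\def\Tr{\mathrm{Tr}}
\def\re{\mathrm{Re}\,}
\def\im{\mathrm{Im}\,}
\newtheorem{assum}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{defi}{Definition}

\begin{document}
\title{Scenario Guarantees without Consensus for Distributed Projection with a Constant Stepsize}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks what a network can guarantee about a robust convex optimization (RCO) if its nodes never agree. We take the algorithm of You, Tempo and Xie for scenario problems over directed graphs, with exact local projections, and keep its stepsize $\zeta$ constant. The nodes then settle at different points, which in general do not solve the scenario problem. We first show that the centralized wait-and-judge certificate still holds, unchanged, for a pooled violation probability of the nodes, on every strongly connected graph and for every distribution. We then give an a priori guarantee for constraints that contain an additive noise and can be relaxed along a common direction. For exponential-type noise, the average violation probability is at most of order $n/N_T$. Here $n$ is the number of variables, and $N_T$ is an effective sample size determined by the nodes that a random walk visits in a time $T$ proportional to $1/\zeta$. The bound is attained up to a universal constant on every vertex-transitive digraph. In particular, the violation probability can be of order $\sqrt\zeta$ on a large undirected ring, whereas it is at most of order $\zeta$ on a large directed ring.
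\end{abstract}

\section{Introduction}
A robust convex optimization (RCO) seeks the cheapest decision that meets a convex constraint for all values of an uncertain parameter. The {\em scenario approach} \cite{CC05,CG08} enforces only $N$ randomly drawn constraints. With $n$ variables, the solution of the resulting scenario problem (SP) violates a new constraint with probability at most of order $n/N$. This rests on a Helly-type fact: at most $n$ constraints change the solution when removed.

You, Tempo and Xie \cite{YTX} spread the samples over the nodes of a directed graph. Each node averages the states of its in-neighbors with row-stochastic weights, takes a step along the cost, and moves toward its own constraints. With vanishing stepsizes all nodes converge to one solution of the SP, and the scenario guarantee is invoked for this common limit.

With a constant stepsize there is no common limit. Such a bias is usually measured by the distance to the optimizer \cite{YLY}, or removed by extra variables \cite{SP22}. However, the SP is only a means of obtaining a decision that is cheap and rarely violated. We therefore ask: {\em how many of the samples in the network protect a node that never agrees with the others?} To the best of our knowledge, this question has not been studied. The classical argument does not answer it. The samples are not interchangeable, since they sit at different places of the graph, and all $N$ of them may affect the outcome. We proceed in three steps.

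First, we give an a posteriori certificate. The number of active constraints in the network bounds a pooled violation probability through exactly the formula that Campi and Garatti \cite{CG18} obtained for a single processor. This is informative even if every node holds only one sample.

Second, we bound the number of active constraints a priori, which is our main result. The graph enters only through the probability that a random walk of mean length $T$ visits a given node. The Helly-type fact is replaced by a trace inequality, which we prove by complex analysis and which requires neither symmetric nor balanced weights.

Third, we prove a matching lower bound on every vertex-transitive digraph. On these graphs, a node is thus, in the worst case, as safe as a processor that collects the samples along a random walk. One consequence is that deleting half of the links of a ring can make the decisions much safer.

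Section \ref{s:form} formulates the problem. Section \ref{s:post} gives the certificate and compares it with earlier work. Section \ref{s:prior} proves the a priori guarantee, and Section \ref{s:ex} shows its sharpness on a capacity reservation problem. Section \ref{s:con} concludes.

{\bf Notation:} A prime denotes transposition, $|\cdot|$ the Euclidean norm or the size of a set, and $t_+=\max\{t,0\}$. We write $\Pi_C$ for the projection onto $C$ and $\mathcal N_C$ for its normal cone. The norm $\|\cdot\|$ of an $n\times n$ matrix is the spectral norm. The indicator of an event is $1\{\cdot\}$, and $\asymp$ means equality up to constant factors.

\section{Scenario Problems over a Network}\label{s:form}
\subsection{Robust Convex Optimization and Scenario Approach}
Let $\Theta\subseteq\bR^n$ be closed and convex. Let $f(x,q)$ be real-valued, convex in $x\in\bR^n$ and measurable in $q$. The RCO minimizes $c'x$ over $x\in\Theta$ subject to $f(x,q)\le0$ for all $q$. Given i.i.d. samples $q_1,\ldots,q_N$ from a distribution $\bP_q$, the SP is
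\begin{equation}\label{sp}
\min_{x\in\Theta}c'x\quad\text{subject to}\quad f(x,q_i)\le0,\quad i=1,\ldots,N.
\end{equation}
The {\em violation probability} of $x$ is $V(x)=\bP_q\{f(x,q)>0\}$.

The indices are split into fixed sets $I_1,\ldots,I_m$. Node $j$ holds the $n_j=|I_j|\ge1$ samples in $I_j$, and $j(i)$ denotes the owner of sample $i$. The local set of node $j$ is
$$\Theta_j=\{x\in\Theta: f(x,q_i)\le0,\ \forall i\in I_j\}.$$
Node $j$ gives weight $a_{jl}\ge0$ to the state received from node $l$.

\begin{assum}[Network]\label{a:net}
The matrix $A=(a_{jl})$ is row-stochastic with a positive diagonal, and its graph is strongly connected.
\end{assum}
\begin{assum}[Solvability]\label{a:sol}
Almost surely, the optimal set $\Theta^*$ of (\ref{sp}) is non-empty and bounded.
\end{assum}

Let $\pi$ be the positive probability vector with $\pi'A=\pi'$. For network states $\theta=(\theta_1,\ldots,\theta_m)$ we write
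$$(A\theta)_j=\sum_la_{jl}\theta_l,\qquad \bar\theta=\sum_j\pi_j\theta_j,\qquad\langle\theta,\tilde\theta\rangle=\sum_j\pi_j\theta_j'\tilde\theta_j,\qquad\|\theta\|^2=\langle\theta,\theta\rangle.$$
By Jensen's inequality $\|A\theta\|\le\|\theta\|$. The form
$$\cE(\theta)=\langle\theta,(I-A)\theta\rangle=\tfrac12\sum_{j,l}\pi_ja_{jl}|\theta_j-\theta_l|^2$$
vanishes exactly on the consensus states, which we identify with vectors in $\bR^n$.

\subsection{Distributed Projection with a Constant Stepsize}
We study Algorithm \ref{alg}. If $n_j=1$, $\Theta=\bR^n$ and $f$ is affine in $x$, it is Algorithm 2 of \cite{YTX} with $\beta=1$ and $\zeta^k\equiv\zeta$. In general it replaces their random Polyak step by the projection onto $\Theta_j$.

\begin{algorithm}[h]
\caption{Distributed projection with a constant stepsize $\zeta>0$}\label{alg}
{\bf Initialization:} every node sets $\theta_j^0=0$.\\
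{\bf For} $k=0,1,\ldots$, every node receives the states of its in-neighbors and sets $\theta_j^{k+1}=\Pi_{\Theta_j}\big((A\theta^k)_j-\zeta c\big)$.
\end{algorithm}

A fixed point of this iteration is called a {\em steady state}. For $0<\alpha<1$, let $\theta^\alpha$ be the unique fixed point of the contraction obtained by replacing $A$ with $\alpha A$.

\begin{lem}[Steady states]\label{l:ss}
Let Assumption \ref{a:net} hold and let all $\Theta_j$ be non-empty.
\begin{itemize}
\item[(a)] The steady states form a closed convex set. Any limit point of $\theta^\alpha$ as $\alpha\to1$ is the element of least norm of this set.
\item[(b)] If $\Theta^*$ is non-empty and bounded, then $\theta^\alpha$ converges as $\alpha\to1$, and Algorithm \ref{alg} converges to a steady state. Every steady state satisfies $c'\bar\theta\le c'x^*$ for $x^*\in\Theta^*$.
\end{itemize}
\end{lem}
\begin{proof}
For $0<\alpha\le1$, a state $\theta\in\prod_j\Theta_j$ is a fixed point if and only if
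\begin{equation}\label{vi}
\langle\theta-\alpha A\theta+\zeta c,\theta-\tilde\theta\rangle\le0,\quad\forall\tilde\theta\in\textstyle\prod_j\Theta_j.
\end{equation}
(a) The fixed points of a nonexpansive map form a closed convex set. Adding (\ref{vi}) for $\theta$ and for a steady state $\tilde\theta$ gives
$$\cE(\theta-\tilde\theta)+(1-\alpha)\langle A\theta,\theta-\tilde\theta\rangle\le0.$$
The case $\alpha=1$ shows that two steady states differ by a consensus state. A limit point $\theta$ of $\theta^\alpha$ is a steady state with $\langle A\theta,\theta-\tilde\theta\rangle\le0$. Since $\theta-\tilde\theta$ is a consensus state, this reads $\langle\theta,\theta-\tilde\theta\rangle\le0$, so $\|\theta\|\le\|\tilde\theta\|$.

(b) Taking $\tilde\theta=x^*$ in (\ref{vi}) gives
\begin{equation}\label{cost}
\alpha\cE(\theta)+\zeta c'(\bar\theta-x^*)\le(1-\alpha)|x^*|^2/4,
\end{equation}
which proves the last assertion. Suppose that $\|\theta^\alpha\|\to\infty$ along a sequence $\alpha\to1$. By (\ref{cost}), a limit point of $\theta^\alpha/\|\theta^\alpha\|$ is a consensus state $v\ne0$ with $c'v\le0$. It is a recession direction of every $\Theta_j$, which contradicts the boundedness of $\Theta^*$. Hence $\theta^\alpha$ converges by (a), and a steady state exists. Finally, $A$ is averaged because its diagonal is positive. So is the iteration map, and its iterates converge by the Krasnosel'skii--Mann theorem \cite{BC}.
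\end{proof}

From now on $\theta^\circ$ denotes the steady state of least norm. It is the limit of Algorithm \ref{alg} whenever the steady state is unique. Otherwise this choice is the usual tie-break rule, and it is approached by $\theta^\alpha$. By Lemma \ref{l:ss}, the $\pi$-weighted cost of the nodes never exceeds the optimal value of the SP. Only feasibility is in question.

\begin{prob}[Guarantee without consensus]
Bound the average violation probability
$$\bar V=\frac1N\sum_{j=1}^mn_jV(\theta_j^\circ).$$
\end{prob}

\section{A Posteriori Certificates for Directed Graphs}\label{s:post}
\subsection{A Pooled Certificate}
Let $F=\{i:f(\theta^\circ_{j(i)},q_i)=0\}$ be the set of {\em active} samples, $s=|F|$, and $V_i=V(\theta^\circ_{j(i)})$. The idea is that any set of inactive samples could have served as a validation set.

\begin{lem}[Holdout inequality]\label{l:hold}
Under Assumptions \ref{a:net} and \ref{a:sol}, every fixed $D\subseteq\{1,\ldots,N\}$ satisfies
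$$\bE\Big[1\{D\cap F=\emptyset\}\prod_{i\in D}(1-V_i)^{-1}\Big]\le1,$$
with the convention $0\cdot\infty=0$.
\end{lem}
\begin{proof}
Let $\theta^{-D}$ be the steady state of least norm without the samples in $D$, when it exists. Suppose that $D\cap F=\emptyset$. Deleting inactive constraints does not change a projection, so $\theta^\circ$ is a steady state without $D$. All steady states without $D$ that are close to $\theta^\circ$ satisfy the constraints in $D$, and hence are steady states of the full problem. Thus $\theta^\circ$ locally minimizes the norm over a convex set, and $\theta^\circ=\theta^{-D}$.

Condition on the samples outside $D$. They determine $\theta^{-D}$, which satisfies all constraints in $D$ with conditional probability $\prod_{i\in D}(1-V(\theta^{-D}_{j(i)}))$. The conditional expectation is therefore at most one.
\end{proof}

For $\delta\in(0,1)$ and $0\le k<M$, let $\epsilon_M(k)$ be the unique solution in $(0,1)$ of
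\begin{equation}\label{wj}
\Psi_k(\epsilon):=\frac1{M+1}\sum_{r=k}^M\frac{\binom rk}{\binom Mk}(1-\epsilon)^{r-M}=\frac1\delta .
\end{equation}
This is the wait-and-judge bound of \cite{CG18} for a centralized SP with $M$ samples and $k$ support constraints.

\begin{thm}[Pooled certificate]\label{t:post}
Let Assumptions \ref{a:net} and \ref{a:sol} hold. Fix a group of nodes that holds $M$ samples, and let $k$ be the number of these that are active. If $k<M$, let $\hat V$ be the mean of $V_i$ over the $M-k$ inactive ones. Then
$$\bP\{k<M\ \text{and}\ \hat V>\epsilon_M(k)\}\le\delta.$$
\end{thm}
\begin{proof}
Average Lemma \ref{l:hold} over all subsets $D$ of size $M-r$ of the group's samples, and then over $r=0,\ldots,M$. There are $\binom{M-k}{M-r}$ such subsets that avoid $F$. By the AM--GM inequality, applied twice, the mean of $\prod_{i\in D}(1-V_i)^{-1}$ over them is at least $(1-\hat V)^{r-M}$. Since $\binom{M-k}{M-r}/\binom Mr=\binom rk/\binom Mk$, we obtain $\bE[1\{k<M\}\Psi_k(\hat V)]\le1$. As $\Psi_k$ is increasing, Markov's inequality completes the proof.
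\end{proof}

\begin{cor}[Average violation]\label{c:avg}
Under the conditions of Theorem \ref{t:post}, $N\bE[\bar V]\le2\bE[s]$. Moreover, with probability at least $1-\delta$,
$$N\bar V\le(1+2\ln2)s+2\ln(1/\delta).$$
\end{cor}
\begin{proof}
We have $N\bar V\le s+\sum_{i\notin F}V_i$. Lemma \ref{l:hold} with $D=\{i\}$ gives $\bE[1\{i\notin F\}V_i]\le\bP\{i\in F\}$, and the first bound follows. Next, average the lemma over all $2^N$ sets $D$ and use $(1+(1-V_i)^{-1})/2\ge e^{V_i/2}$. This gives $\bE[2^{-s}\exp(\sum_{i\notin F}V_i/2)]\le1$, and Markov's inequality yields the second bound.
\end{proof}

\begin{rem}
These proofs only use that, when $D\cap F=\emptyset$, the output is determined by the other samples and satisfies the constraints in $D$. They therefore also apply to the original randomized Algorithm 2 of \cite{YTX}, at any fixed iteration and for any stepsizes. One conditions on the random indices, and lets $F$ consist of the samples that have triggered a correction or are violated by their owner's current iterate.
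\end{rem}

\subsection{Comparisons with the State-of-the-art}
The centralized theory \cite{CG18,GC22,Cal26} concerns one decision and samples that play interchangeable roles. Private samples are treated in \cite{MFGP}, but for a decision on which all agents agree.

A steady state can be certified node by node, conditioning on the other samples as in \cite{SFM}. By (\ref{vi}), it can also be viewed as the solution of a variational inequality \cite{PC19} whose scenarios contain one sample from each node. In both cases the sample size in (\ref{wj}) is $n_j$, and the bound is never below $1-\delta^{1/n_j}$, however large the network is. For example, let $m=N=10^4$, $\delta=10^{-4}$ and $s=100$. These routes certify nothing below $0.9999$, whereas Corollary \ref{c:avg} gives $\bar V\le0.026$.

Theorem \ref{t:post} has an elementary proof, and its idea has precedents. Families of validation sets are used for stable compression schemes in \cite{BHMZ}, and related identities are known for stopping sets of Poisson processes \cite{Zu}. The harder task is to predict $s$, for which no bound in terms of the graph and the stepsize seems to be available.

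\section{A Priori Guarantees via Random Walks}\label{s:prior}
\subsection{The Effective Sample Size}
Some spread of the constraints is necessary. Let $n=1$, $c=1$, $\Theta=\bR$ and $f(x,q)=q-x$, with $q$ uniform on $[0,\zeta]$. Then every node settles at its own largest sample, and the network is of no use.

\begin{assum}[Additive noise and safe direction]\label{a:noise}
Let the following hold.
\begin{itemize}
\item[(a)] $q=(u,b)$ and $f(x,q)=g(x,u)+b$, where $g$ is $L$-Lipschitz in $x$, and the scalar $b$ is independent of $u$ with density $\varphi$.
\item[(b)] There is $d\in\bR^n$ such that $\Theta+td\subseteq\Theta$ and $g(x+td,u)\le g(x,u)-t$ for all $t\ge0$, $x$ and $u$.
\end{itemize}
\end{assum}
Part (b) holds for every min--max problem in epigraph form. No smoothness is required. We set $\Lambda=L^2c'd$ and measure the noise by
$$\varphi_\lambda(y)=\sup_{t\ge0}e^{-\lambda t}\varphi(y-t),\qquad Z_\lambda=\int\varphi_\lambda(y)\,dy,\qquad\Omega(t)=\inf_{\lambda>0}\{\lambda t+\ln Z_\lambda\}.$$
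Two cases are of main interest.
\begin{itemize}
\item {\em Exponential type:} $\varphi(y+t)\ge e^{-t/\eta}\varphi(y)$ for all $y$ and $t\ge0$, as for exponential, Laplace or logistic noise. Then $Z_{1/\eta}=1$ and $\Omega(t)\le t/\eta$.
\item {\em Unimodal:} $\varphi$ is unimodal and $\varphi\le1/\eta$, as for uniform or Gaussian noise. The set $\{\varphi_\lambda>a\}$ extends the interval $\{\varphi>a\}$ by at most $\lambda^{-1}\ln(1/(\eta a))$. Integrating over $0<a<1/\eta$ gives $Z_\lambda\le1+1/(\lambda\eta)$, so $\Omega(t)\le2\sqrt{t/\eta}$.
\end{itemize}

\begin{defi}[Effective sample size]
Let $T>1$ and $\gamma=1-1/T$. Start a random walk with transition matrix $A$ from $\pi$, and stop it before each step with probability $1/T$. Let $\rho_j$ be the probability that it visits node $j$. We define $\rho=\min_j\rho_j$ and $N_T=\rho N$.
\end{defi}
If all $\rho_j$ are equal, then $N_T$ is the expected number of samples held by the visited nodes. In general, counting the expected visits to $j$ gives
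\begin{equation}\label{green}
T\pi_j=\rho_jG_j,\qquad\text{where}\quad G_j=\sum_{k\ge0}\gamma^k(A^k)_{jj}.
\end{equation}

\begin{thm}[A priori guarantee]\label{t:main}
Suppose that Assumptions \ref{a:net}--\ref{a:noise} hold. For any $T>1$, let
$$\varepsilon_T=\frac{3n}{N_T}+4\,\Omega\Big(\frac{2\Lambda\zeta T}{N_T}\Big).$$
Then $\bE[e^{s/4}]\le e^{N\varepsilon_T/4}$. Consequently $\bE[\bar V]\le2\varepsilon_T$, and with probability at least $1-\delta$,
$$\bar V\le2.4\,\varepsilon_T+\frac{12\ln(2/\delta)}N.$$
\end{thm}

For exponential-type noise and $T\le n\eta/(\Lambda\zeta)$, we get $\varepsilon_T\le11n/N_T$. This is the classical order with $N_T$ in place of $N$.

\begin{cor}[Stepsize for the centralized order]
Under the conditions of Theorem \ref{t:main}, let $m\ge2$ and let the noise be of exponential type. Let $t_j$ be the time at which the unstopped walk started from $\pi$ first reaches $j$, and $H=\max_j\bE[t_j]$. If $\Lambda\zeta\le n\eta/(1+H)$, then $\bE[\bar V]\le60\,n/N$.
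\end{cor}
\begin{proof}
For $T=1+H$, Jensen's inequality gives $\rho_j=\bE[\gamma^{t_j}]\ge\gamma^H\ge1/e$. Hence $2\varepsilon_T\le22e\,n/N$.
\end{proof}

\begin{rem}
If a Lipschitz constraint has a safe direction but no additive noise, each node can add to each of its constraints an independent margin $b$, uniform on $[0,\eta]$. The original constraint is violated no more often than the tightened one, and $c'\bar\theta^\circ\le c'x^*+\eta c'd$, where $x^*$ solves the original SP. Theorem \ref{t:main} then gives a guarantee for every distribution of the uncertainty.
\end{rem}

\subsection{Proof of Theorem \ref{t:main}}
The proof has three parts. Lemma \ref{l:minty} writes the noise vector as a Lipschitz function of a nearby vector $y$, by means of Minty's parametrization \cite{Mi}. Lemmas \ref{l:trace} and \ref{l:det} show that this function shrinks volumes exponentially in the number of positive multipliers beyond $3n/\rho$. Finally, a map that moves points little is unlikely to shrink volumes much. This last idea is familiar from transportation inequalities \cite{Ta}.

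Fix $T$, $\alpha\in(0,1)$ and $u_1,\ldots,u_N$, and regard $b\in\bR^N$ as a variable. Put $g_i=g(\cdot,u_i)$ and $\sigma_i=1/(2L^2G_{j(i)})$. Call $(b,\theta,\mu)$ a {\em KKT triple} if, for all $j$ and $i\in I_j$, we have $\theta_j\in\Theta$ and
\begin{gather}
\mu_i\ge0,\qquad g_i(\theta_j)+b_i\le0,\qquad\mu_i\big(g_i(\theta_j)+b_i\big)=0,\label{k1}\\
r_j:=\alpha(A\theta)_j-\theta_j-\zeta c\in\sum_{i\in I_j}\mu_i\partial g_i(\theta_j)+\mathcal N_\Theta(\theta_j).\label{k2}
\end{gather}
These are the optimality conditions of the projections, so $\theta$ is the fixed point $\theta^\alpha$ for the noise $b$. Assumption \ref{a:noise}(b) implies Slater's condition, so every $b$ belongs to a KKT triple.

\begin{lem}[Change of variables]\label{l:minty}
For every $y\in\bR^N$ there is exactly one KKT triple with $y_i=b_i+\mu_i/\sigma_i$ for all $i$, and it is Lipschitz in $y$. The differences of any two triples satisfy
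\begin{gather}
\Delta r_j'\Delta\theta_j\ge-\sum_{i\in I_j}\Delta\mu_i\Delta b_i,\label{loc}\\
\sum_i\pi_{j(i)}\Delta\mu_i\Delta b_i\ge(1-\alpha)\|\Delta\theta\|^2.\label{glob}
\end{gather}
Moreover,
\begin{equation}\label{shift}
\sum_i(y_i-b_i)\le K^\alpha:=\frac{2T}\rho\Big(\Lambda\zeta+(1-\alpha)L^2d'\bar\theta^\alpha\Big).
\end{equation}
\end{lem}
\begin{proof}
By (\ref{k2}) and the sub-gradient inequality, $\Delta r_j'\Delta\theta_j\ge\sum_{i\in I_j}\Delta\mu_i\Delta g_i$. By (\ref{k1}), $\Delta\mu_i\Delta(g_i+b_i)\ge0$. This proves (\ref{loc}), and summing with weights $\pi_j$ gives (\ref{glob}). Hence
$$\sum_i\pi_{j(i)}\sigma_i(\Delta y_i)^2\ge\sum_i\pi_{j(i)}\Big(\sigma_i(\Delta b_i)^2+\frac{(\Delta\mu_i)^2}{\sigma_i}\Big)+2(1-\alpha)\|\Delta\theta\|^2,$$
which yields uniqueness and the Lipschitz property.

For existence, let $\theta$ be the fixed point of the contraction
$$\theta_j\leftarrow\arg\min_{x\in\Theta}\Big\{|x-\alpha(A\theta)_j+\zeta c|^2+\sum_{i\in I_j}\sigma_i(g_i(x)+y_i)_+^2\Big\}.$$
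Then $\mu_i=\sigma_i(g_i(\theta_{j(i)})+y_i)_+$ and $b_i=y_i-\mu_i/\sigma_i$ satisfy (\ref{k1}) and (\ref{k2}).

Finally, every sub-gradient $\nu$ of $g_i$ has $d'\nu\le-1$, and every normal $\nu$ to $\Theta$ has $d'\nu\le0$. Therefore
$$\sum_i\pi_{j(i)}\mu_i\le-\sum_j\pi_jd'r_j=\zeta c'd+(1-\alpha)d'\bar\theta.$$
By (\ref{green}), $1/\sigma_i\le2L^2T\pi_{j(i)}/\rho$, and (\ref{shift}) follows.
\end{proof}

The next lemma replaces the bound of $n$ support constraints. In it, $A$ stands for $A\otimes I_n$ when it multiplies block matrices.

\begin{lem}[Trace inequality]\label{l:trace}
Let $J$ and $Q$ be real block-diagonal matrices with $n\times n$ blocks such that $\|2J_j-I\|\le1$ and $Q_j$ is symmetric positive semidefinite. Then $J(z)=(I+zJQ)^{-1}J$ is well defined for $\re z>0$, and
$$\Tr\big[Q\,(I-\alpha J(1)A)^{-1}J(1)\big]\le\sum_jG_j\Tr\,Q_j+\frac{3n}{2\rho}.$$
\end{lem}
\begin{proof}
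If complex vectors satisfy $h=J_j(v-zQ_jh)$, then $\re h^*(v-zQ_jh-h)\ge0$, and so $|h|\le|v|$. Thus $J(z)$ exists and its blocks are contractions. It is analytic, with derivative $-J(z)QJ(z)$.

The $j$-th diagonal block of $(J(z)A)^k$ is a weighted sum, over closed walks from $j$, of products of contractions. Its norm is therefore at most $(A^k)_{jj}$, as in the diamagnetic inequality \cite{Si}. Define
$$R_t=(I-t\alpha J(1)A)^{-1}J(1),\qquad W(z)=T^{-1}(I-\gamma\alpha J(z)A)^{-1},\qquad S(z)=\Tr\,W(z).$$
Expanding the inverses and using (\ref{green}), we obtain
\begin{equation}\label{dia}
\Tr[QR_\gamma]\le\sum_jG_j\Tr\,Q_j,\qquad|S(z)|\le\frac nT\sum_jG_j\le\kappa:=\frac n\rho .
\end{equation}
It remains to compare $R_1$ with $R_\gamma$. At $z=1$, the logarithmic derivative of $\det(I-t\alpha J(z)A)$ is $\Tr[Q(R_t-J(1))]$. Since
$$I-W(z)=\gamma(I-\alpha J(z)A)(I-\gamma\alpha J(z)A)^{-1},$$
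it follows that
\begin{equation}\label{logdet}
\Tr[QR_1]-\Tr[QR_\gamma]=\frac{d}{dz}\log\det(I-W(z))\Big|_{z=1}.
\end{equation}
Every eigenvalue of $W(z)$ has the form $w=(1-\gamma)/(1-\gamma\xi)$ with $|\xi|\le\alpha$. Hence $\re(1/w)>1$, that is, $|w|^2<\re w$.

{\em Claim:} If $|w|^2<\re w$, then $|\arg(1-w)+\im w|\le\frac\pi2\re w$.

By symmetry assume $\im w\ge0$. Let $a=\re w$ and $\psi=-\arg(1-w)\in[0,\pi/2)$. Then $\im w=(1-a)\tan\psi$, and the hypothesis gives $\sin^2\psi\le a\le1$. The expression $\psi-(1-a)\tan\psi$ is affine in $a$, so it suffices to show that it lies in $[0,\pi a/2]$ at both endpoints. At $a=1$ this is clear. At $a=\sin^2\psi$ it equals $\psi-\sin\psi\cos\psi\ge0$. The function $\frac\pi2\sin^2\psi-\psi+\sin\psi\cos\psi$ vanishes at $0$ and $\pi/2$, and its derivative $\sin\psi\,(\pi\cos\psi-2\sin\psi)$ is first positive and then negative. It is thus non-negative, and the claim is proved.

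Now consider the analytic function
$$\Phi(z)=-\sum_{k\ge2}\frac{\Tr[W(z)^k]}k=\sum_w\big(\log(1-w)+w\big),$$
where $w$ runs over the eigenvalues of $W(z)$. By the claim and (\ref{dia}), $|\im\Phi|\le\pi\kappa/2$. So $e^{\Phi/\kappa}$ has non-negative real part on the right half-plane, and the Schwarz--Pick lemma gives $|d\Phi/dz|\le\kappa$ at $z=1$. Likewise $S/\kappa$ maps the half-plane into the closed unit disc, so $|dS/dz|\le\kappa/2$ at $z=1$. The right side of (\ref{logdet}) is the derivative of $\Phi-S$, and is therefore at most $3\kappa/2$. Together with (\ref{dia}), this completes the proof.
\end{proof}

\begin{lem}[Volume contraction]\label{l:det}
Suppose that the triple of Lemma \ref{l:minty} is differentiable at $y$. Let $B=\partial b/\partial y$ and $P=\{i:\mu_i>0\}$. Then
$$|\det B|\le\exp\Big(\frac{3n}{4\rho}-\frac{|P|}4\Big).$$
\end{lem}
\begin{proof}
The result follows from two claims.

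{\em Claim 1:} $|\det B|\le\exp((\Tr B-N)/2)$.

By (\ref{glob}), $\sum_i\pi_{j(i)}\sigma_i(\beta_i-(B\beta)_i)(B\beta)_i\ge0$ for all $\beta\in\bR^N$. Thus $2B-I$ is a contraction in a weighted Euclidean norm, and the eigenvalues $w$ of $B$ satisfy $|w|^2\le\re w$. Multiplying the inequalities $|w|^2\le e^{\re w-1}$ proves the claim.

{\em Claim 2:} $\Tr B\le N-|P|/2+3n/(2\rho)$.

Let a dot denote the derivative in a direction $\beta$, and put $h=-\dot\theta$. We have $\dot\mu_i=\sigma_i(\beta_i-\dot b_i)$. If $i\notin P$, then $\mu_i$ is at its minimum, so $\dot\mu_i=0$ and $B_{ii}=1$. If $i\in P\cap I_j$, fix $\nu_i\in\partial g_i(\theta_j)$. Near $y$ we have $-b_i=g_i(\theta_j)$, so $-b_i-\nu_i'\theta_j$ has a local minimum at $y$. Hence $\dot b_i=\nu_i'h_j$.

With these identities, (\ref{loc}) becomes $(v_j-h_j)'h_j\ge0$, where
$$v_j=\alpha(Ah)_j+\sum_{i\in P\cap I_j}\sigma_i(\beta_i-\nu_i'h_j)\nu_i .$$
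Equivalently, $|2h_j-v_j|\le|v_j|$. Both $h_j$ and $v_j$ are linear in $\beta$, so $v_j\mapsto2h_j-v_j$ is a well-defined linear contraction on a subspace of $\bR^n$. Extend it by zero on the orthogonal complement and write it as $2J_j-I$. Then $h_j=J_jv_j$ for all $\beta$.

Let $Q_j=\sum_{i\in P\cap I_j}\sigma_i\nu_i\nu_i'$. In the notation of Lemma \ref{l:trace} and its proof, solving for $h$ gives $h=R_1p$ with $p_j=\sum_{i\in P\cap I_j}\sigma_i\beta_i\nu_i$. Therefore $\sum_{i\in P}B_{ii}=\Tr[QR_1]$. Since $|\nu_i|\le L$, the choice of $\sigma_i$ gives $\sum_jG_j\Tr\,Q_j\le|P|/2$. Lemma \ref{l:trace} now proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $s^\alpha$ be the number of samples whose removal changes $\theta^\alpha$. In any KKT triple these samples have $\mu_i>0$, so $s^\alpha\le|P|$.

The map $y\mapsto b(y)$ is Lipschitz and onto $\bR^N$. Call $y$ {\em regular} if the triple is differentiable at $y$ and $\det B\ne0$. By Rademacher's theorem and the area formula \cite{EG}, the non-regular points have a null image, so almost every $b$ has a regular preimage. The area formula also gives
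$$\int\sum_{y\ \text{regular}:\ b(y)=b}\frac{\prod_i\varphi_\lambda(y_i)}{|\det B(y)|}\,db\le\int\prod_i\varphi_\lambda(y_i)\,dy=Z_\lambda^N .$$
Since $y_i\ge b_i$, (\ref{shift}) implies $\prod_i\varphi_\lambda(y_i)\ge e^{-\lambda K^\alpha}\prod_i\varphi(b_i)$. We apply Lemma \ref{l:det} and then integrate over $u_1,\ldots,u_N$, to obtain
\begin{equation}\label{mgf}
\bE\big[\exp(s^\alpha/4-\lambda K^\alpha)\big]\le Z_\lambda^N\exp\big(3n/(4\rho)\big).
\end{equation}

Let $\alpha\to1$ along a fixed sequence. By Lemma \ref{l:ss}, almost surely $\theta^\alpha\to\theta^\circ$, and so $K^\alpha\to2\Lambda\zeta T/\rho$. Suppose that removing sample $i$ leaves $\theta^\alpha$ unchanged for infinitely many $\alpha$ of the sequence. Lemma \ref{l:ss}(a), applied without sample $i$, gives $\theta^\circ=\theta^{-\{i\}}$. Then $i\in F$ would require $b_i=-g_i(\theta^{-\{i\}}_{j(i)})$. This has probability zero, because $b_i$ has a density and is independent of the right side. Hence $s\le\liminf s^\alpha$ almost surely.

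Fatou's lemma applied to (\ref{mgf}) now yields
$$\ln\bE[e^{s/4}]\le\frac{3n}{4\rho}+N\Big(\lambda\,\frac{2\Lambda\zeta T}{N_T}+\ln Z_\lambda\Big).$$
The infimum over $\lambda$ proves the first assertion. It implies that $\bE[s]\le N\varepsilon_T$, and that $s\le N\varepsilon_T+4\ln(2/\delta)$ with probability at least $1-\delta/2$. Corollary \ref{c:avg}, used with $\delta/2$, gives the remaining assertions.
\end{proof}

\section{Application Example: Robust Capacity Reservation}\label{s:ex}
We reserve capacities for $n$ resources at unit price. A scenario is a demand of size $b$ for a resource $u$, where $u$ is uniform on $\{1,\ldots,n\}$ and independent of $b$. With $x^{(u)}$ denoting the $u$-th entry of $x$,
\begin{equation}\label{cap}
\Theta=[0,\infty)^n,\qquad c=(1,\ldots,1)',\qquad f(x,q)=b-x^{(u)}.
\end{equation}
Assumptions \ref{a:sol} and \ref{a:noise} hold with $L=1$, $d=c$ and $\Lambda=n$. We call $A$ {\em vertex-transitive} if any node can be mapped to any other by a permutation that preserves the weights.

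\begin{thm}[Sharpness]\label{t:low}
Let $A$ be vertex-transitive and satisfy Assumption \ref{a:net}, and let $n_j=N/m$. Let $T\ge2$ and suppose that $v:=n/N_T\le1$. Consider (\ref{cap}) in either of the following cases:
\begin{itemize}
\item[(a)] $b$ is exponential with mean $\eta$, and $\zeta=\eta/(T-1)$;
\item[(b)] $b$ is uniform on $[0,\eta]$, and $\zeta=\eta v/(T-1)$.
\end{itemize}
Then the steady state is unique, and $v/e\le\bE[\bar V]\le2\varepsilon_T\le38v$.
\end{thm}
\begin{proof}
In both cases $\Omega(2\zeta Tv)\le4v$, so $\varepsilon_T\le19v$. It remains to prove uniqueness and the lower bound.

Fix a resource. Let $M_j$ be the largest demand for it at node $j$, or zero if there is none. Its capacities in a steady state satisfy
$$x_j=\max\{M_j,(Ax)_j-\zeta\}.$$
Averaging with $\pi$ shows that $x_j=M_j$ for some $j$. Two solutions differ by a constant, as in the proof of Lemma \ref{l:ss}, so they coincide.

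Start an unstopped walk at $j$, independently of the samples, and let $t_l$ be the time at which it first reaches $l$. Optional stopping at its first visit to $\{l:x_l=M_l\}$ gives
$$\bE[x_j]\le\bE[Y],\qquad Y=\max_l\,(M_l-\zeta t_l)\ge0.$$
For $y\ge0$, a union bound over the samples gives
\begin{equation}\label{ub}
\bP\{Y>y\}\le\frac N{mn}\sum_l\bP\{b>y+\zeta t_l\}.
\end{equation}
By vertex-transitivity $\sum_l\bE[\gamma^{t_l}]=m\rho$. Since $e^{-1/(T-1)}\le\gamma$,
\begin{equation}\label{range}
\frac N{mn}\sum_l\bE\big[e^{-t_l/(T-1)}\big]\le\frac1v.
\end{equation}

In case (a), (\ref{ub}) and (\ref{range}) give $\bP\{Y>y\}\le e^{-y/\eta}/v$, so $\bE[Y]\le\eta(1+\ln(1/v))$. By symmetry and Jensen's inequality, $\bE[\bar V]=\bE[e^{-x_j/\eta}]\ge v/e$.

In case (b), let $0<a\le v$. Then $(a-vt_l/(T-1))_+\le ae^{-t_l/(T-1)}$, so $\bP\{1-Y/\eta<a\}\le a/v$. Hence $\bE[\bar V]=1-\bE[x_j]/\eta\ge\int_0^v(1-a/v)\,da=v/2$.
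\end{proof}

For these graphs (\ref{green}) gives $v=nG_j/(n_jT)$. Let every node give weight $1/2$ to itself and split the rest equally among its in-neighbors. As $m\to\infty$, the return probability $(A^k)_{jj}$ is of order $k^{-1/2}$ on the undirected ring, $k^{-1}$ on the square torus, and $2^{-k}$ on the directed ring. For fixed $n$, $n_j$ and $\eta$, small $\zeta$ and sufficiently large $m$, Theorem \ref{t:low} yields the following orders.
\begin{center}
\begin{tabular}{lccc}
\hline
Graph & $G_j$ & $\bE[\bar V]$, exponential noise & $\bE[\bar V]$, uniform noise\\
\hline
Undirected ring & $\sqrt T$ & $\zeta^{1/2}$ & $\zeta^{1/3}$\\
Square torus & $\ln T$ & $\zeta\ln(1/\zeta)$ & $(\zeta\ln(1/\zeta))^{1/2}$\\
Directed ring & $1$ & $\zeta$ & $\zeta^{1/2}$\\
\hline
\end{tabular}
\end{center}
By Theorem \ref{t:main}, the same orders are upper bounds for every problem that satisfies its assumptions with the same type of noise. The complete graph also has $G_j\asymp1$ for $T\le m$. The directed ring therefore matches it, although the ring mixes slowly. What matters is how many distinct nodes the walk visits, and a walk that cannot turn back visits more of them.

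\section{Conclusion}\label{s:con}
We showed that scenario guarantees do not require consensus. At the steady state of distributed projection, the centralized certificate holds for a pooled violation probability. With additive noise and a safe direction, the average violation probability is bounded a priori through the range of a random walk, and the bound is sharp on vertex-transitive digraphs.

The guarantees concern averages over nodes and not the worst node. The a priori bound covers steady states with exact local projections, and we do not claim that it is sharp on strongly unbalanced graphs. Extending it to the finite-time iterates of the randomized algorithm remains open.

\end{document}
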